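# Sparse Nonlinear Regression without Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolded networks for recovering a sparse vector from $y=f(Ax^*)+\varepsilon$ alternate learned gradient steps with thresholding. For a linear link $f$, the thresholds are indispensable. We show that a nonlinear link can do their work. For real-analytic $f$, gradient descent from zero with suitable signal-independent weight matrices recovers all bounded $s$-sparse vectors to any accuracy if and only if $f$ is not affine and $f'(0)\neq0$. This needs only $2s+2$ generic measurements, and $f$ need not be monotone. For a class of monotone links and an $m\times n$ Gaussian matrix with $m\gtrsim s\log(en/s)$, recovery is stable under noise and the optimal depth is $n/m$, up to logarithmic factors.

## 1 Introduction

We consider the recovery of a sparse vector $x^*\in\mathbb R^n$ from

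$$y=f(Ax^*)+\varepsilon,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ with $m<n$, the known link $f:\mathbb R\to\mathbb R$ acts entrywise, and $\varepsilon$ is noise. Many vectors fit the data, so an algorithm needs some mechanism for selecting the sparse one.

Iterative methods supply this mechanism explicitly. Yang et al. [2] analyze soft-thresholded gradient descent for links with derivative bounded away from zero. The recent uniform guarantees of Abdalla, Balan and Chen [3] and of Chen and Maleki [4] cover other links and use a projection or hard thresholding. Implicit regularization [5] avoids thresholds by adding a quadratic reparametrization of the unknown.

Deep unfolding keeps the thresholds and learns the matrices. It began with LISTA [6], which converges linearly for the identity link under a coherence condition [7]. Song et al. [1] extended it to (1) under the name NLISTA. Their convergence proof requires a nonvanishing derivative, and its weights depend on the signal through mean-value points. NLISTA also has a feature that LISTA lacks: every layer evaluates $f$, so the network remains nonlinear when its thresholds are set to zero. This raises a question that appears not to have been asked. *Does NLISTA need its thresholds at all?*

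General approximation theorems do not decide this. ReLU networks of unrestricted width can approximate sparse decoders [8], and deep narrow networks are universal for essentially every non-affine activation [9]. In those networks the inputs to the neurons are freely chosen. In NLISTA the argument of $f$ is tied to $Ax$, there are no biases, and the nonlinearity is multiplied by a residual that vanishes at the solution.

In this paper we determine exactly which analytic links make the thresholds unnecessary (Theorem 1). One set of weights serves all signals, non-monotone links are allowed, and the number of measurements is within two of the lower bound for arbitrary decoders. For a class containing every link tested in [1], we also determine the required depth up to logarithmic factors (Theorem 2). We know of no earlier recovery guarantee for this threshold-free architecture with $m<n$.

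## 2 Algorithm Description

Put $g(u,y)=f'(u)(y-f(u))$, applied entrywise. A layer of NLISTA [1] is

$$x^{(t+1)}=\eta\Big(x^{(t)}+\beta^{(t)}\gamma^{(t)}{W^{(t)}}^{\mathrm T}g(Ax^{(t)},y),\ \theta^{(t)}\Big),\tag{2}$$

where $\eta(a,\theta)=\operatorname{sign}(a)\max(|a|-\theta,0)$ and the scalar $\gamma^{(t)}$ clips the norm of $g$.

We set $\theta^{(t)}=0$. Clipping is a further nonlinearity, so we also set $\gamma^{(t)}=1$ in order to isolate the effect of $f$. After absorbing $\beta^{(t)}$ into $W^{(t)}\in\mathbb R^{m\times n}$, the network is

$$x^{(0)}=0,\qquad x^{(t+1)}=x^{(t)}+{W^{(t)}}^{\mathrm T}g(Ax^{(t)},y).\tag{3}$$

When $W^{(t)}$ is a positive multiple of $A$, this is gradient descent on the unregularized loss $\frac12\|y-f(Ax)\|_2^2$. Our weights may depend on $A$, $f$, the signal class, the noise level and the desired accuracy. They never depend on $x^*$ or $y$.

Subtracting $f(0)$ from both $f$ and $y$ leaves (3) unchanged, so **we assume $f(0)=0$**. Let $a_k^{\mathrm T}$ be the $k$-th row of $A$. When $A$ has rank $m$, let the rows of $N$ be an orthonormal basis of $\ker A$, and use the coordinates

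$$u=Ax,\qquad \kappa=Nx,\qquad x=A^+u+N^{\mathrm T}\kappa.$$

Write

$$g_k=g(u_k,y_k),\qquad d_k=\partial_ug(u_k,y_k)=f''(u_k)(y_k-f(u_k))-f'(u_k)^2.$$

A layer can add any linear combination of $g_1,\dots,g_m$ to each coordinate. We say that row $k$ *moves* when $u_k$ changes.

The coordinates $\kappa$ never influence a later update. The network must therefore compute $Nx^*$ without feedback, using $u$ as working memory, and must finish with $u\approx Ax^*$.

## 3 Convergence Analysis

We begin with the assumptions. The first is used for Theorem 1 and the second for Theorem 2.

**Assumption 1.** The signal lies in a compact subset $K$ of a fixed set $\mathcal X=-\mathcal X$, which is a countable union of images of real-analytic maps $\mathbb R^s\to\mathbb R^n$, with $s\ge2$.

The main example takes $\mathcal X$ to be the $s$-sparse vectors and $K$ to be

$$\Omega=\{x:\|x\|_0\le s,\ \|x\|_\infty\le c_x\}.$$

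Low-rank matrices and analytic generative models also qualify, with $s$ the number of parameters.

**Assumption 2.** The link is real analytic, $0<\ell\le f'\le L$ and $|f''|\le L$ on $\mathbb R$, and $f''(0)\ne0$.

Under this assumption, unspecified constants depend only on $f$.

Four lemmas prepare the theorems. All proofs are in the supplementary material.

Fix one of the $n$ coordinates as a *target*, and fix a set $R$ of rows such that the target is not among $u_R$. An *admissible block* is a finite sequence of layers that uses only the $g_k$ with $k\in R$ and changes only $u_R$ and the target. Call a continuous function $\phi(u_R,y_R)$ *writable* if, for every compact set and every $\delta>0$, some admissible block does the following from every starting point in that set: it changes $u_R$ by at most $\delta$, and it adds to the target a number within $\delta$ of $\phi$.

**Lemma 1.** *Let $f$ be smooth. If $\chi$ is a polynomial in the products $d_kd_b$, with $k,b\in R$ and $k\ne b$, then $\chi g_l$ is writable for every $l\in R$.*

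Generating functions by repeated Lie derivatives is standard in the control-theoretic study of deep networks [10, 11]. What is specific to (3) is that the available derivatives produce a whole algebra of multipliers. The next lemma shows that this algebra distinguishes signals.

**Lemma 2.** *Let $\mathcal X$ be as in Assumption 1 and let $m\ge2s+2$. Let $f$ be real analytic and not affine, with $f'(0)\ne0$. There is a number $c_0$ such that, for each $c_1\ne1$ close enough to $1$, almost every $A$ has the following property.*

*Take any set $R$ of at least $m-1$ rows. Put $y_k=f(a_k^{\mathrm T}x)$, and for each $k\in R$ choose either $u_k=c_0y_k$ or $u_k=c_1a_k^{\mathrm T}x$. Regard $g_k$ and $d_k$ as functions of $x\in\mathcal X$. Then:*

*(a) the functions $g_k$, $k\in R$, have no common zero other than $x=0$;*

*(b) if all products $d_kd_b$ with $k\ne b$ in $R$ agree at $x$ and $x'$, then either $x'=x$, or $f$ is odd and $x'=-x$.*

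The genericity argument is the finite witness principle of Sontag [12] and Amir et al. [13].

To bound the depth, we need a model of computation. Under Assumption 2, put $z=f^{-1}(y)$ and $w=\lfloor cm\rfloor\ge1$, where $c>0$ is a sufficiently small constant. A *program* has a vector $v$ of $\lfloor m/4\rfloor$ real registers, initially holding $z_1,\dots,z_w$ and zeros. It also has an output $\hat x\in\mathbb R^n$, initially zero. Its instructions are:

- $v\leftarrow Pv$ for a fixed matrix $P$;
- $\hat x\leftarrow\hat x+Qv$ for a fixed matrix $Q$;
- $v_j\leftarrow|v_j-\theta|-|\theta|$ in at most $w$ chosen registers, for a fixed $\theta$.

In a *$\delta$-execution*, each register may be perturbed by at most $\delta$ at the start and after each instruction.

**Lemma 3.** *Let Assumption 2 hold, let $A$ have rank $m$, and let $M\ge n$ and $0<\delta<1$. For every program with $I\ge1$ instructions and coefficients in $[-M,M]$, there is a network (3) of depth $O(I\log^2(M/\delta))$ with the following property. If $\|z\|_\infty\le M$ and all $\delta$-executions on this input keep the registers in $[-M,M]$, then the final state satisfies*

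$$\|u-z\|_\infty\le\delta,\qquad \kappa=N\hat x,$$

*where $\hat x$ is the output of some $\delta$-execution.*

Such a program has too few registers to hold a vector in $\mathbb R^n$. The last lemma stores sparse vectors exactly in less space, using only continuous operations. For a binary matrix $E$ without zero columns, let $\mu_E(v)_i=\min\{v_j:E_{ji}=1\}$.

**Lemma 4.** *Let $k\le n/2$ be a power of two. There are binary matrices $E_0,\dots,E_{\log_2k}$, with $n$ columns, $O(\log n)$ ones per column and $O(k\log(en/k))$ rows in total, with the following property. For nonnegative $k$-sparse $x$, define*

$$x^{[0]}=x,\qquad v^{[r]}=E_rx^{[r]},\qquad x^{[r+1]}=\mu_{E_r}(v^{[r]})-x^{[r]}.$$

*Then $x=\sum_{r=0}^{\log_2k}(-1)^r\mu_{E_r}(v^{[r]})$.*

We call $(v^{[r]})_r$ the *sketch* of $x$. The construction combines the count-min sketch [14], cascaded correction of errors [15], and the expander argument used for list-disjunct matrices [16].

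We can now answer the question.

**Theorem 1.** *Let $f$ be real analytic, $s\ge2$, $2s+2\le m<n$ and $\varepsilon=0$.*

*(i) Suppose $f$ is not affine and $f'(0)\ne0$. Then for almost every $A$, every $K$ as in Assumption 1 and every $\zeta>0$, there is a network (3) of some depth $T$ such that*

$$\sup_{x^*\in K}\|x^{(T)}-x^*\|_2\le\zeta.$$

*(ii) Otherwise, for every $A$, every network (3) satisfies*

$$\sup_{x^*\in\Omega}\|x^{(T)}-x^*\|_2\ge c_x\sqrt{1-m/n}.$$

If $m<2s$, two distinct vectors in $\Omega$ have the same image under $A$, and no decoder can succeed. Thus (i) uses at most two measurements more than any method needs. For sparse signals, (i) also survives normalizing the columns of $A$, since this is a diagonal change of variables that can be absorbed into $K$ and the weights.

Theorem 1 gives no bound on $T$. Under Assumption 2, we can determine it up to logarithms.

**Theorem 2.** *(i) Let Assumption 2 hold. There is a constant $C$ with the following property. Let $A$ have independent $\mathcal N(0,1/m)$ entries, with*

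$$Cs\log(en/s)\le m\le n/2.$$

*With probability at least $1-Ce^{-m/C}$, for all $c_x>0$, $\sigma\ge0$ and $0<\zeta<1$ there is a network (3) of depth*

$$T\le C\,\frac nm\,\Lambda^{10},\qquad \Lambda=\log\frac{n(1+c_x+\sigma)}{\zeta},$$

*such that*

$$\|x^{(T)}-x^*\|_2\le\zeta+C\sigma\qquad\text{for all }x^*\in\Omega,\ \|\varepsilon\|_2\le\sigma.$$

*(ii) For any differentiable $f$ and any $A$, a network (3) with noiseless error at most $c_x/2$ on $\Omega$ has depth $T\ge3n/(4m)$.*

In particular, when $m$ is proportional to $n$, polylogarithmic depth suffices without any thresholding. The exponent $10$ has not been optimized. The bound concerns the last layer, and it does not assert a linear convergence rate.

## 4 Examples

We report no numerical experiments. Table 1 shows what the theorems give for specific links, before subtraction of $f(0)$.

**Table 1.** Uniform sparse recovery by network (3).

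| Link | Recovery to any accuracy | Depth bound |
|---|---|---|
| $au+\cos(ku)$, $0<k<a$ | yes | Theorem 2 |
| $au+\cos(ku)$, $0<a\le k$ | yes | not quantified |
| $\tanh u$, $e^u$, $\sin u$ | yes | not quantified |
| $au+b$ | no: the network is linear | — |
| $u^2$, $\cos u$ | no: the network stays at zero | — |

The first row contains all the links used in [1]. For these links, a second difference of the residual term gives

$$g(\tau v,y)-2g(0,y)+g(-\tau v,y)=3ak^2\tau^2v^2+O(\tau^4).$$

A row of $A$ can therefore square a number. Squares yield products, and products yield approximations of the soft threshold.

At the dimensions $m=250$ and $n=500$ used in [1], Theorem 1 covers every sparsity up to $124$. With an affine link, the same architecture makes an error of at least $c_x/\sqrt2$ on some $1$-sparse signal.

## 5 Conclusion

The link inside an NLISTA layer can serve as the activation function of the network. Among analytic links, it can replace thresholding exactly when it is not affine and has nonzero derivative at the starting point. Under Assumption 2, the optimal depth is $n/m$ up to logarithms. These are existence results, and the constructions use large weights with accurate cancellations. It remains open whether training finds comparable networks, and whether the depth can be made linear in $\log(1/\zeta)$.

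---

# Supplementary Material

## A Proof of Lemma 1

Each $g_l$ is writable by a single layer. An admissible block never reads its target, so rescaling its weights into the target shows that multiples of writable functions are writable. Sums are writable by concatenation and uniform continuity, with the second block chosen for a compact neighborhood of the given set.

Put $\partial_k=\partial/\partial u_k$ and $X_{lk}=g_l\partial_k$ for $k,l\in R$. We claim that if $\phi$ is smooth and writable, then so is $X_{lk}\phi$.

Write $-\phi/\tau$, apply the layer $u_k\leftarrow u_k+\tau g_l$, and then write $\phi/\tau$. Use tolerance $\tau^2$ for both writes, on a fixed compact neighborhood of the given set. The second write starts from $u_R+\tau g_le_k+O(\tau^2)$. Hence the target receives $g_l\partial_k\phi+O(\tau)$, while $u_R$ changes by $O(\tau)$. This proves the claim.

For $k\ne l$ and any smooth $\chi$, the product rule gives

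$$X_{lk}(\chi g_k)-X_{kk}(\chi g_l)=\chi d_kg_l.\tag{4}$$

Let $\mathcal M$ be the vector space of smooth $\chi$ such that $\chi g_l$ is writable for all $l\in R$. It contains $1$. It suffices to show that $\chi\in\mathcal M$ implies $\chi d_kd_b\in\mathcal M$ whenever $k\ne b$.

By (4), $\chi d_kg_l$ is writable for all $l\ne k$. Applying (4) again, with $(\chi d_k,b)$ in place of $(\chi,k)$, shows that $\chi d_kd_bg_l$ is writable for $l\notin\{k,b\}$.

For $l=k$, put $\psi=g_k\partial_b\chi$. The functions

$$\psi g_k=X_{kb}(\chi g_k),\qquad \psi g_b=X_{bb}(\chi g_k)$$

are writable, so $\psi d_kg_b$ is writable by (4). Therefore so is

$$X_{kb}(\chi d_kg_b)-\psi d_kg_b=\chi d_kd_bg_k.$$

The case $l=b$ is symmetric. ∎

## B Proof of Lemma 2

**Choice of constants.** Put $U_0(z)=c_0f(z)$ and $U_1(z)=c_1z$. For $i=0,1$, define

$$G_i(z)=g(U_i(z),f(z)),\qquad H_i(z)=\partial_ug(U_i(z),f(z)).$$

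For each row $k$, we have $g_k=G_i(a_k^{\mathrm T}x)$ and $d_k=H_i(a_k^{\mathrm T}x)$, where $i$ records the choice made for that row.

Write $f(u)=\alpha u+\alpha_pu^p+O(u^{p+1})$ with $p\ge2$ and $\alpha\alpha_p\ne0$. Then $H_i(0)=-\alpha^2\ne0$. We have $\partial_ug=f''(u)y-(ff')'(u)$ and $(ff')'(u)=\alpha^2+O(u^{p-1})$. Hence, for each $z$,

$$\lim_{c_0\to0}c_0^{\,2-p}\big(H_0(z)+\alpha^2\big)=p(p-1)\alpha_pf(z)^{p-1},\qquad \lim_{c_1\to1}H_1(z)=-f'(z)^2.$$

Neither limit is constant, and either can be even only if $f$ is odd. Indeed, near zero, $f(z)$ and $f(-z)$ have opposite signs, while $f'(z)$ and $f'(-z)$ have the same sign.

Being nonconstant, and failing to be even, can each be checked at two points. So for small $c_0\ne0$ and for $c_1\ne1$ near $1$, both $H_i$ are nonconstant, and neither is even unless $f$ is odd. For these constants we also have

$$G_0'(0)=\alpha^2(1-c_0\alpha)\ne0,\qquad G_1'(0)=\alpha^2(1-c_1)\ne0.$$

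**Finite witnesses.** We use the following form of the principle in [12, 13]. Let $F_1,\dots,F_J$ be analytic on $\mathbb R^D\times\mathbb R^n$, with $J>D$. For almost every $(a_1,\dots,a_J)$, any $\xi$ satisfying $F_k(\xi,a_k)=0$ for all $k$ must satisfy $F_k(\xi,\cdot)\equiv0$ for some $k$.

To prove it, consider a solution at which no $F_k(\xi,\cdot)$ vanishes identically. For each $k$, some partial derivative of $F_k$ in $a$, possibly of order zero, vanishes at $(\xi,a_k)$ and has nonzero gradient in $a$ there. For a fixed choice of these derivatives, such points $(\xi,a_1,\dots,a_J)$ lie in a manifold of dimension $D+Jn-J<Jn$. Its projection to $\mathbb R^{Jn}$ has measure zero. There are countably many choices, which proves the principle.

We apply it to all relevant subsets of rows, all choices of $i$, and the countably many parametrizations of $\mathcal X$ or $\mathcal X\times\mathcal X$.

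**Part (a).** Take $D=s$ and $F_k=G_i(a^{\mathrm T}x)$. This function of $a$ is not identically zero when $x\ne0$.

**Part (b).** First take $D=s$, any $s+1$ rows, and $F_k=H_i(a^{\mathrm T}x)$, which is nonzero at $a=0$. It follows that at most $s$ of the numbers $d_k(x)$ vanish. At least $m-1-s\ge3$ of those indexed by $R$ are therefore nonzero, say $d_1,d_2,d_3$.

Suppose the products agree at $x$ and $x'$. Since $d_1^2=(d_1d_2)(d_1d_3)/(d_2d_3)$, we get $d_1(x')=\pm d_1(x)$. The products $d_1d_k$ then give $d_k(x')=\pm d_k(x)$ for all $k\in R$, with one common sign.

Now take $D=2s<|R|$. The minus sign is impossible, because $H_i(a^{\mathrm T}x)+H_i(a^{\mathrm T}x')$ is nonzero at $a=0$. With the plus sign, the principle gives, for some $i$,

$$H_i(a^{\mathrm T}x)=H_i(a^{\mathrm T}x')\qquad\text{for all }a.$$

Suppose $x\ne x'$. Since $H_i$ is nonconstant, the two vectors are linearly dependent. After exchanging them if necessary, $x\ne0$ and $x'=\lambda x$ with $\lambda\ne1$. Thus $H_i(\lambda z)=H_i(z)$ for all $z$. Comparing a nonzero Taylor coefficient of positive order gives $\lambda=-1$. Hence $H_i$ is even and $f$ is odd. ∎

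## C Proof of Lemma 3

Put $\Gamma=M/\delta$. Every tolerance and scale below is a constant times a fixed negative power of $\Gamma$.

Call the first $w$ rows *input rows* and the next $w$ rows *arithmetic rows*. From the remaining rows, select two disjoint *memory banks* of $\lfloor m/3\rfloor$ rows each. The first bank will hold the program's registers and $O(w)$ auxiliary registers, which fit when $c$ is small. Put

$$\beta=\frac1{2L^2},\qquad q=1-\frac{\ell^2}{4L^2},\qquad r_0=\frac{\ell^2}{2L^2}.$$

**Step 1: settling a row.** By the mean value theorem, the layer $u_k\leftarrow u_k+\beta g_k$ multiplies $u_k-z_k$ by a number in $[1/2,q]$. Thus $O(\log\Gamma)$ layers bring any set of rows within any fixed negative power of $\Gamma$ of their values $z_k$. We call this *settling*. We begin by settling both memory banks.

**Step 2: linear assignments.** On $|u-z_k|\le r_0$, we have $|f''(u)(y_k-f(u))|\le\ell^2/2$. Therefore

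$$\ell^2/2\le-\partial_ug(u,y_k)\le3L^2/2.$$

For $|b|\le\ell^2r_0/2$, the equation $g(u,y_k)=b$ has a solution in this interval. The map

$$u\longmapsto u+\beta\big(g(u,y_k)-b\big)\tag{5}$$

fixes that solution and has derivative in $[1/4,q]$ on the interval. It therefore preserves the interval and converges geometrically to the solution. If $b$ is a linear combination of values $g_j$ from rows that are not moving, then (5) is a layer. Any number of memory rows can be treated in parallel.

For a small scale $\lambda$, define the registers by $v_j=g_j/\lambda$ on the first bank. Use (5) to put the desired new values in the second bank, and use it again to copy them back.

In $O(\log\Gamma)$ layers, this assigns to any chosen registers prescribed linear combinations of all registers and of the $g_k$ on input and arithmetic rows. The error can be any fixed negative power of $\Gamma$, and all other registers remain exactly unchanged. The assigned values need only be at most $\ell^2r_0/(4\lambda)$ in magnitude.

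This implements the first instruction. The second is the single layer $\kappa\leftarrow\kappa+NQv$. No other layer changes $\kappa$.

To load the input, settle the input rows, and before each of these layers add $\beta g_k$ to register $k$. The increments sum to the final $u_k$, which approximates $z_k$. Loading costs $O(\log^2\Gamma)$ layers.

**Step 3: products.** An arithmetic row $k$ rests at $u_k=0$. Let $v$ now denote one register, with $|v|=O(M)$. One layer moves $u_k$ to $i\tau v$. An assignment then adds a multiple of $g_k$ to an auxiliary register, and another layer returns $u_k$ exactly to zero. For fixed $p$ and $p\tau|v|\le1$, we can thus compute

$$\tau^{-p}\sum_{i=0}^p(-1)^{p-i}\binom pi\,g(i\tau v,y_k)=\pi_p(y_k)v^p+O(\tau M^{p+2}).\tag{6}$$

Here we used $|y_k|\le LM$, and

$$\pi_p(y)=\partial_u^pg(0,y)=f^{(p+1)}(0)y-(ff')^{(p)}(0).$$

The first three polynomials are

$$\pi_0=f'(0)y,\qquad \pi_1=f''(0)y-f'(0)^2,\qquad \pi_2=f'''(0)y-3f'(0)f''(0).$$

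The case $p=0$ gives $y_k$. Since $f''(0)\ne0$, the case $p=1$ lets us multiply a register by $y_k$. If $f'''(0)=0$, the case $p=2$ gives $v^2$.

Otherwise $\pi_2$ has a root $y_0\ne0$, and some $p\ge3$ has $\pi_p(y_0)\ne0$. If there were no such $p$, then $g(\cdot,y_0)$ would be affine. The nonnegative function $(f-y_0)^2$, which has a real zero, would be a quadratic polynomial and hence the square of an affine function. This would make $f$ affine.

For this $p$, polynomial division gives

$$\pi_p(y)y^{p-2}=c_*+\varphi(y)\pi_2(y),\qquad c_*\ne0.$$

By interpolation in $i$, the quantity $\pi_p(y_k)y_k^{p-2}v^2$ is a fixed linear combination of $\pi_p(y_k)(v+iy_k)^p$ for $i=0,\dots,p$. These are available from (6). So is $\varphi(y_k)\pi_2(y_k)v^2$, by repeated multiplication by $y_k$. Subtracting gives $c_*v^2$.

In either case, a square costs $O(1)$ assignments, and errors grow by at most a fixed power of $M$. Products follow from $4vv'=(v+v')^2-(v-v')^2$. The arithmetic rows compute $w$ products in parallel.

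**Step 4: absolute values.** For $|v|,|\theta|\le M$, put $a=(v-\theta)/(2M)$ and use the Newton–Schulz sign iteration [17]:

$$t_0=a,\qquad t_{i+1}=t_i(3-t_i^2)/2.$$

For $0<t_i<1$, the ratio $(1-t_i)/t_i$ is multiplied in one step by

$$\frac{2-t_i-t_i^2}{3-t_i^2}\le\frac23.$$

By this bound and oddness, $\big||a|-at_i\big|\le(2/3)^i$ on $[-1,1]$. After $O(\log\Gamma)$ steps,

$$2M\big(a(v)t_i(v)-a(0)t_i(0)\big)$$

is within $\delta/2$ of $|v-\theta|-|\theta|$.

No constant register is needed. We store $a(v)-a(0)$ and $t_i(v)-t_i(0)$. Their updates, and the final expression, are polynomials without constant terms, so Step 3 computes them.

The iteration map is Lipschitz on $[-2,2]$. Errors therefore grow by at most a constant factor per step, and by a fixed power of $\Gamma$ overall. We can thus choose, in this order, the accuracy of products, $\tau$, the accuracy of assignments, $\lambda$, and the initial settling accuracy, all as negative powers of $\Gamma$. The third instruction then has error at most $\delta$ and costs $O(\log^2\Gamma)$ layers.

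After the last instruction, settle all rows. This gives $\|u-z\|_\infty\le\delta$ without changing $\kappa$. ∎

## D Proof of Lemma 4

We use the existence of lossless expanders [18, Section 13.2]. For each $k'\le n/2$, there is a bipartite graph with $n$ left vertices, left degree $D=O(\log(en/k'))$ and $O(k'D)$ right vertices, in which every set $U$ of at most $2k'$ left vertices has at least $\frac67D|U|$ neighbors. Let $E$ be its adjacency matrix, with columns indexed by left vertices.

Let $x\ge0$ have support $S$, with $|S|\le k'$. Then $\mu_E(Ex)\ge x$. The inequality can be strict at $i$ only if every neighbor of $i$ is also adjacent to $S\setminus\{i\}$.

Suppose there is a set $V$ of $\lceil k'/2\rceil$ such indices, and put $U=S\cup V$. Then $|U|\le2k'$ and $|U|\le3|V|$. Count the neighbors of $U$ by giving each edge from $U$ the weight $1/j$, where $j$ is the number of vertices of $U$ adjacent to its right endpoint. Edges from $V$ have weight at most $1/2$. The number of neighbors is therefore at most

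$$D|U|-\tfrac12D|V|\le\tfrac56D|U|,$$

a contradiction. Hence $\mu_E(Ex)-x$ is nonnegative and has fewer than $\lceil k'/2\rceil$ nonzero entries.

Choose $E_r$ with $k'=k2^{-r}$. By induction, $x^{[r]}$ is nonnegative and $k2^{-r}$-sparse, and $x^{[\log_2k+1]}=0$. The asserted identity follows by telescoping. The row counts sum to $O(k\log(en/k))$. ∎

## E Proof of Theorem 1

**Part (i).** Replace $K$ by $K\cup(-K)$. Fix $c_0$ and a sequence of admissible values $c_1\to1$ in Lemma 2. Almost every $A$ has rank $m$ and satisfies that lemma for the whole sequence. Fix such an $A$, and choose $c_1$ in the sequence with $|1-c_1|\max_K\|x\|_2\le\zeta/2$.

Initially $g_k=f'(0)y_k$, so one layer produces $u=c_0y$ and $\kappa=0$. Consider the following $n$ ideal stages.

1. For $j=1,\dots,n-m$, add $(Nx^*)_j$ to $\kappa_j$.
2. For $j=1,\dots,m$, add $c_1a_j^{\mathrm T}x^*-c_0f(a_j^{\mathrm T}x^*)$ to $u_j$.

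They end at $u=c_1Ax^*$ and $\kappa=Nx^*$, which is within $\zeta/2$ of $x^*$.

Fix a stage, and let $R$ consist of all rows other than its target. On the ideal input of this stage, the rows in $R$ are positioned as in Lemma 2. The required increment $\phi(x^*)$ is continuous, vanishes at zero, and is odd if $f$ is odd. For $\rho>0$, define functions on $K$ by

$$\chi_l=\frac{\phi\,g_l}{\rho+\sum_{k\in R}g_k^2},\qquad l\in R.$$

Then

$$\Big|\phi-\sum_{l\in R}\chi_lg_l\Big|=\frac{\rho|\phi|}{\rho+\sum_{k\in R}g_k^2}.$$

This tends to zero uniformly as $\rho\to0$. Indeed, by Lemma 2(a), $\sum g_k^2$ is bounded away from zero on each compact set $\{|\phi|\ge\delta\}$ with $\delta>0$.

If $f$ is not odd, the products $d_kd_b$ separate points of $K$ by Lemma 2(b). The Stone–Weierstrass theorem then approximates each $\chi_l$ uniformly by polynomials in these products. If $f$ is odd, each $g_l$ is an odd function of $x^*$, while $d_k$ and $\chi_l$ are even. The same argument applies on $K/\{\pm1\}$.

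By Lemma 1, every stage can therefore be realized to any accuracy by a finite block, uniformly on its ideal inputs.

Choose the blocks in reverse order. Each block is a continuous function of the state and of $y$, so it is uniformly continuous near its compact set of ideal inputs. Once the later blocks are fixed, we can make the preceding block accurate enough that it contributes at most $\zeta/(2n)$ to the final error. The total error is then at most $\zeta$.

**Part (ii).** For a subspace $V\subset\mathbb R^n$, we have $\sum_i\operatorname{dist}(e_i,V)^2=n-\dim V$. Hence

$$\max_i\operatorname{dist}(c_xe_i,V)\ge c_x\sqrt{1-\dim V/n}.\tag{7}$$

If $f'(0)=0$, all iterates are zero. If $f$ is affine, then $f(0)=0$ makes $x^{(T)}$ a linear function of $y\in\mathbb R^m$. In both cases, all outputs lie in a subspace of dimension at most $m$. Since $c_xe_i\in\Omega$, the claim follows from (7). ∎

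## F Proof of Theorem 2

**Part (i).** Let $B$ consist of the first $w$ rows of $A$, multiplied by $\sqrt{m/w}$. By the Gaussian restricted isometry and singular value bounds [18, Chapter 9], the following hold with the stated probability when $C$ is large:

$$\tfrac34\|v\|_2^2\le\|Bv\|_2^2\le\tfrac54\|v\|_2^2\quad\text{for }\|v\|_0\le3s,\qquad \sigma_{\min}(A)\ge\tfrac14,\qquad \|A\|\le3\sqrt n.\tag{8}$$

We use no other property of $A$. Since $f'\ge\ell$, we have $\|z-Ax^*\|_2\le\sigma/\ell$. Thus

$$b:=\sqrt{m/w}\,(z_1,\dots,z_w)^{\mathrm T}=Bx^*+e,\qquad \|e\|_2\le\sigma':=\sqrt{m/w}\,\sigma/\ell=O(\sigma).$$

**Step 1: the algorithm to be simulated.** We use soft thresholding with decreasing thresholds, following the homotopy argument of [19]. Put $h^0=0$, $\rho_0=\sqrt s\,c_x$, and

$$\rho_{t+1}=\frac{\rho_t}2+4\sigma',\qquad \theta_t=\frac{\rho_{t+1}}{2\sqrt s},\qquad h^{t+1}=\eta\big(h^t+B^{\mathrm T}(b-Bh^t),\theta_t\big).$$

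Let $S=\operatorname{supp}x^*$. We show by induction that $h^t$ has at most $s$ nonzero entries outside $S$, and that $\|h^t-x^*\|_2\le\rho_t$.

The argument of $\eta$ is $x^*+\xi$, where $\xi=(\mathrm{Id}-B^{\mathrm T}B)(h^t-x^*)+B^{\mathrm T}e$. If $U\supseteq S$ and $|U\setminus S|\le s$, then $U\cup\operatorname{supp}h^t$ has at most $3s$ elements. So (8) gives

$$\|\xi_U\|_2\le\rho_t/4+2\sigma'=\sqrt s\,\theta_t.$$

Consequently, fewer than $s$ indices outside $S$ have $|\xi_i|>\theta_t$. Taking $U=S\cup\operatorname{supp}h^{t+1}$, we obtain

$$\|h^{t+1}-x^*\|_2\le\|\xi_U\|_2+\sqrt s\,\theta_t\le\rho_{t+1}.$$

This completes the induction. Every iterate is $2s$-sparse, and after $O(\Lambda)$ steps the error is at most $\zeta/2+8\sigma'$.

**Step 2: a program with $O(w)$ registers.** Apply Lemma 4 with $k$ the least power of two that is at least $2s$. The program stores $b$ and the sketches of the positive and negative parts of $h^t$. For large $C$, these sketches occupy at most $w$ registers.

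Minima, positive parts and soft thresholds each take $O(1)$ instructions, since

$$\min(a,a')=\frac{a+a'-|a-a'|}2,\qquad a_+=\frac{a+|a|}2,\qquad \eta(a,\theta)=a+\frac{|a-\theta|-|a+\theta|}2.$$

By Lemma 4, one coordinate $h_i^t$ can be reconstructed using $O(\log^2n)$ instructions and $O(1)$ working registers.

A *sweep* runs through $i=1,\dots,n$ in batches of $w$. For each $i$, it computes a scalar and adds that multiple of a fixed vector to an accumulator. One sweep computes $b-Bh^t$.

Once this residual is stored, any coordinate of $h^{t+1}$ can be computed. If levels $0,\dots,r-1$ of the two new sketches are also stored, the recursion in Lemma 4 gives any coordinate of $(h^{t+1}_\pm)^{[r]}$. One sweep for each sign then produces level $r$. When the new sketches are complete, they replace the old ones. A final sweep adds the last iterate to $\hat x$.

The program uses $O(w)$ registers, which is at most $\lfloor m/4\rfloor$ for small $c$. It has $O(\Lambda^2)$ sweeps, each with $O((n/m)\log^2n)$ instructions. Hence $I=O((n/m)\Lambda^4)$.

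**Step 3: precision.** Minima, positive parts and soft thresholds are $1$-Lipschitz in the maximum norm. In a $\delta$-execution, each is evaluated with an additional error $O(\delta)$. The entries of $B$ and of the $E_r$ are bounded by $2$. A sweep therefore multiplies existing errors by at most $n^{O(1)}$ and adds at most $n^{O(1)}\delta$.

It follows that every $\delta$-execution stays within $e^{O(\Lambda^3)}\delta$ of the exact one. The exact program maps zero to zero, and $\|z\|_\infty\le e^{O(\Lambda)}$ by (8). The same Lipschitz estimate thus bounds its registers by $e^{O(\Lambda^3)}$.

Apply Lemma 3 with $M=1/\delta=e^{C'\Lambda^3}$, for a sufficiently large constant $C'$. The resulting network has depth

$$O(I\Lambda^6)=O\big((n/m)\Lambda^{10}\big).$$

Its output satisfies $x^{(T)}-x^*=A^+(u-Ax^*)+N^{\mathrm T}N(\hat x-x^*)$. Therefore

$$\|x^{(T)}-x^*\|_2\le4\big(\sqrt m\,\delta+\sigma/\ell\big)+\|\hat x-x^*\|_2\le\zeta+C\sigma.$$

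**Part (ii).** All outputs lie in the sum of the column spaces of ${W^{(0)}}^{\mathrm T},\dots,{W^{(T-1)}}^{\mathrm T}$, which has dimension at most $mT$. By (7), an error of at most $c_x/2$ requires $mT\ge3n/4$. ∎
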